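# Beating the Random Assignment: Exact Grothendieck Constants for Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Katzelnick and Schwartz [APPROX'2020] extended Grothendieck's inequality to domains of size $k$ through the MaxCorr objective of Correlation Clustering on bipartite graphs. For $k=2$ this objective measures the advantage over a random assignment, but for larger $k$ it does not. We ask what becomes of the inequality if the random assignment is kept as the baseline, and find that the best constant, which is unknown for $k=2$, can then be determined. For equality constraints it is exactly $k-1$ for every $k\ge4$, a formula that fails for $k=2,3$. For arbitrary constraints on two variables it is exactly $1+k^2/8$ for every $k\ge432$. In both cases a polynomial-time algorithm achieves the reciprocal of the constant as its approximation ratio, and by the Unique Games Theorem every better ratio is NP-hard. As a consequence we obtain, for $k\ge432$, the exact amount of uniform noise that makes all $k$-outcome quantum correlations classical.

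**Keywords and phrases** Grothendieck's Inequality, Correlation Clustering, Advantage over Random, Approximation Thresholds

## 1 Introduction

In Correlation Clustering [3] one partitions the vertices of a graph whose edges carry positive and negative weights, trying to keep the positive edges inside clusters and the negative edges between them. We consider bipartite graphs. An instance is a matrix $A\in\mathbb R^{n\times m}$, and a clustering with at most $k$ clusters is a pair $\mathbf x\in[k]^n$, $\mathbf y\in[k]^m$, where $[k]=\{0,\dots,k-1\}$. We write $k=\infty$ when the number of clusters is unrestricted, and interpret formulas in this case as limits. For a fixed rational *baseline* $\theta\in(0,1)$, let Max-$k$-Corr$_\theta$ be the problem of maximizing

$$\mathrm{Corr}_\theta(\mathbf x,\mathbf y)\triangleq\sum_{i,j}A_{i,j}\big(\mathbf 1[x_i=y_j]-\theta\big).$$

Up to a factor of two, $\mathrm{Corr}_{1/2}$ is the MaxCorr objective, agreements minus disagreements. For $k=\infty$, Katzelnick and Schwartz [14] approximate it within $0.255$, improving on the $0.219$ that follows from Charikar and Wirth [5]. For $k=2$ the problem is to maximize a bilinear form over signs, and the integrality gap of its semi-definite relaxation is Grothendieck's constant $K_G$ [2, 9].

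**Grothendieck's Inequality for the Simplex**

Following [14], let $\mathcal P_k$ consist of the families of unit vectors whose pairwise inner products are all at least $-1/(k-1)$. Denote by $\gamma_k(\theta)$ the least constant such that for every $A$,

$$\max_{\{\mathbf u_i\}\cup\{\mathbf v_j\}\in\mathcal P_k}\ \sum_{i,j}A_{i,j}\Big(\frac1k+\frac{k-1}{k}\langle\mathbf u_i,\mathbf v_j\rangle-\theta\Big)\ \le\ \gamma_k(\theta)\cdot\max_{\mathbf x,\mathbf y}\ \mathrm{Corr}_\theta(\mathbf x,\mathbf y).\tag{1}$$

The constants introduced in [14] are $\alpha_k=\gamma_k(1/2)$.

When $k=2$, the baseline $1/2$ is the probability that a random assignment puts two vertices together. To preserve this meaning on a larger domain one should take $\theta=1/k$. Let $\boldsymbol\sigma_0,\dots,\boldsymbol\sigma_{k-1}$ be the unit vectors of a regular simplex centered at the origin, and put $\gamma_k\triangleq\gamma_k(1/k)$. Then (1) reads

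$$\max_{\{\mathbf u_i\}\cup\{\mathbf v_j\}\in\mathcal P_k}\ \sum_{i,j}A_{i,j}\langle\mathbf u_i,\mathbf v_j\rangle\ \le\ \gamma_k\cdot\max_{\mathbf x,\mathbf y}\ \sum_{i,j}A_{i,j}\langle\boldsymbol\sigma_{x_i},\boldsymbol\sigma_{y_j}\rangle .$$

This is Grothendieck's inequality with the two signs replaced by the vertices of a simplex, and $\gamma_2=K_G$.

**Arbitrary Constraints**

In [14], MaxCorr is also viewed as a constraint satisfaction problem with negative payoffs, and nothing in this view requires the constraints to be equalities. In Max-$k$-Adv we are given payoffs $A_{i,j}:[k]^2\to\mathbb R$, each of average zero, and we maximize $\sum_{i,j}A_{i,j}(x_i,y_j)$. Equivalently, we maximize the advantage over a random assignment [11] in an arbitrary weighted bipartite 2-CSP. Denote by $\Gamma_k$ the least constant such that the value of the standard semi-definite relaxation (see Section 2) never exceeds $\Gamma_k$ times the optimum.

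We ask for the values of $\gamma_k$ and $\Gamma_k$. As far as we know this question has not been raised before. It might be expected to be at least as difficult as finding $K_G$, but on large domains it has a closed-form answer.

### 1.1 Our Results

Our algorithms are randomized and their guarantees hold in expectation. As is customary, we ignore the arbitrarily small loss caused by finite precision.

▶ **Theorem 1.** *For every integer $k\ge4$ we have $\gamma_k=k-1$. More generally, if $4\le k\le\infty$ and $0<\theta\le\frac{k-2}{3k-4}$, then*

$$\gamma_k(\theta)=1+\frac{k-2}{k\theta}.$$

*In this range Max-$k$-Corr$_\theta$ has a polynomial-time $1/\gamma_k(\theta)$-approximation that uses at most four clusters, and achieving any larger constant ratio is NP-hard.*

▶ **Theorem 2.** *For every integer $k\ge432$ we have*

$$\Gamma_k=1+\frac{k^2}{8}.$$

*For such $k$, Max-$k$-Adv has a polynomial-time $8/(k^2+8)$-approximation, and achieving any larger constant ratio is NP-hard.*

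We make three comments. First, both theorems need a lower bound on $k$. Indeed $\Gamma_2\ge\gamma_2=K_G>3/2$, and Appendix A shows that $\gamma_3>2.01$. Thus $\gamma_k=k-1$ if and only if $k\ge4$. We do not claim that $432$ is the correct cutoff in Theorem 2.

Second, our lower bounds hold for all $k\ge2$ and all $\theta$. At $\theta=1/2$ they give $\alpha_k\ge3-4/k$ and $\alpha_\infty\ge3$, where [14] obtained $\alpha_\infty\ge1.598$. This baseline is outside the range of Theorem 1, and we do not determine $\alpha_k$.

Third, the hardness results are reductions from Unique Games, whose NP-hardness was recently proved in [23]. The values of the constants do not depend on that theorem.

Theorem 2 also has a meaning in quantum information. A *behavior* $Q(a,b\mid i,j)$ specifies a distribution of answers $(a,b)\in[k]^2$ for each pair of questions $(i,j)$, of which there are finitely many. It is *quantum* if two parties can produce it by measuring a shared state, and *local* if shared randomness suffices.

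▶ **Corollary 3.** *Let $k\ge432$ and $\eta\in[0,1]$. The behavior $\eta Q+(1-\eta)/k^2$ is local for every quantum behavior $Q$ with $k$ answers if and only if $\eta\le8/(k^2+8)$.*

### 1.2 Our Techniques

Suppose that the constraint $\langle\mathbf u,\mathbf v\rangle\ge-1/(k-1)$ were dropped from $\mathcal P_k$. A single negative edge with antipodal vectors would then exhibit a gap of $k-1$. In the same way, without its nonnegativity constraints the relaxation of Max-$k$-Adv could give a pair of values the "probability" $-1/8$, the familiar minimum of $\langle P\psi,P'\psi\rangle$ over orthogonal projections $P,P'$ and unit vectors $\psi$. A single constraint would then exhibit a gap of $1+k^2/8$. We show that these two examples, although infeasible, determine the constants.

For the lower bounds we make the examples feasible. We use the reduction of Khot, Kindler, Mossel and O'Donnell [15] with a noise operator whose correlation is close to $-1$. On a domain of size three or more this operator is not stochastic, but negative weights are allowed here. Signed operators were used in this way by Raghavendra and Steurer [25] for $k=2$. Our observation is that on functions of low influence the operator acts like a reflection of Gaussian space, and therefore still nearly preserves positivity.

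A matching algorithm must lose nothing on the two examples. We use Krivine's method [19] with two hyperplanes, a combination introduced in [14]. The new point is that when the target probability vanishes at antipodal vectors, Euler's product for the cosine shows that the required transformation is admissible. This gives collision probability exactly $(1+\langle\mathbf u,\mathbf v\rangle)/4$.

For arbitrary constraints we use this identity to attach a nonnegative random weight to each value of each variable, with exactly the desired correlations. The difficulty is that the weights of a variable do not have a fixed sum, and dividing by the sum destroys the correlations. We show that the error in the sum is orthogonal to all the weights on the other side of the graph. It can therefore be subtracted at no cost, and on a large domain the weights remain nonnegative.

### 1.3 Related Work

The closest work is [14], which bounds $\alpha_k$ by a universal constant. For our constants, a direct use of the classical inequality gives $\gamma_k\le K_G(k-1)$ and $\Gamma_k=O(k^2)$. Heilman, Jones and Malavolta [12] recently proved $1.773\le K_G\le1.7799$. Raghavendra [24] and Raghavendra and Steurer [25] identified approximation thresholds with integrality gaps under the Unique Games Conjecture, without giving their values. Khot and Naor [16] studied the simplex inequality for centered positive semi-definite matrices. There the constant stays bounded as $k$ grows and is governed by the propeller problem, recently solved in [22].

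Håstad [10] showed that every 2-CSP can be approximated better than by a random assignment. Kindler, Kolla and Trevisan [18] approximate the total satisfied weight, rather than the advantage, within $\Omega(\log k/k)$. Recent bounds for maximizing agreements in Correlation Clustering appear in [8]. Neyshabur, Makarychev and Srebro [21] relate bipartite clustering and asymmetric hashing to Grothendieck's inequality.

The ratio between the quantum and classical *absolute* values of a Bell functional with $k$ answers is $O(k)$ [7, 13] and can be $\Omega(k/\log^2k)$ [4]. Our ratio is one-sided, and Theorem 2 shows that it has a different order of growth. Acín, Gisin and Toner [1] expressed the noise threshold of two-outcome correlators through $K_G$, and Corollary 3 is a counterpart for many outcomes.

## 2 Semi-Definite Relaxations for Max-$k$-Corr$_\theta$ and Max-$k$-Adv

For Max-$k$-Corr$_\theta$ we use the left-hand side of (1). For Max-$k$-Adv we use the following program, which has a unit vector $\mathbf e$ and one vector for each value of each variable.

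$$\begin{aligned}\max\quad&\sum_{i,j}\sum_{a,b}A_{i,j}(a,b)\,\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle\\ \text{s.t.}\quad&\textstyle\sum_a\mathbf u_{i,a}=\sum_b\mathbf v_{j,b}=\mathbf e&&\forall i,j\\ &\langle\mathbf u_{i,a},\mathbf u_{i,b}\rangle=\langle\mathbf v_{j,a},\mathbf v_{j,b}\rangle=0&&\forall i,j,\ a\ne b\\ &\text{all inner products are nonnegative.}\end{aligned}\tag{2}$$

▶ **Lemma 4.** *The value of each program is at least the optimum of the corresponding problem.*

**Proof.** Fix $\mathbf x,\mathbf y$. In (1) take $\mathbf u_i=\boldsymbol\sigma_{x_i}$ and $\mathbf v_j=\boldsymbol\sigma_{y_j}$, using orthonormal vectors in place of the simplex if $k=\infty$. In (2) take $\mathbf u_{i,a}=\mathbf 1[x_i=a]\mathbf e$ and $\mathbf v_{j,b}=\mathbf 1[y_j=b]\mathbf e$. Both solutions are feasible and have the same value as $(\mathbf x,\mathbf y)$. ◀

## 3 An Optimal Algorithm for Equality Constraints

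In this section we prove the algorithmic part of Theorem 1. The transformation we need is the entire function

$$g(t)\triangleq\cos\Big(\frac\pi2\sqrt{1-t}\Big).$$

**Algorithm 1** Four Cells Rounding.

> **Input:** unit vectors $\{\mathbf u_i\}$ and $\{\mathbf v_j\}$. **Output:** labels $h_i,h'_j\in[4]$.
>
> 1. Let $M$ be the Gram matrix of $\{\mathbf u_i\}\cup\{-\mathbf v_j\}$.
> 2. Apply $g$ to each entry of $M$, and find vectors $\{\tilde{\mathbf u}_i\}\cup\{\tilde{\mathbf v}_j\}$ with the resulting Gram matrix.
> 3. Draw independent standard Gaussian vectors $\boldsymbol\xi_1,\boldsymbol\xi_2$.
> 4. Identifying $\{\pm1\}^2$ with $[4]$, return $h_i=(\operatorname{sign}\langle\boldsymbol\xi_c,\tilde{\mathbf u}_i\rangle)_{c=1,2}$ and $h'_j=(-\operatorname{sign}\langle\boldsymbol\xi_c,\tilde{\mathbf v}_j\rangle)_{c=1,2}$.

▶ **Lemma 5.** *The vectors in Step 2 exist and have unit length.*

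**Proof.** Euler's product $\cos(\pi z/2)=\prod_{\ell=1,3,5,\dots}(1-z^2/\ell^2)$ gives

$$g(t)=\prod_{\ell=1,3,5,\dots}\Big(1-\frac1{\ell^2}+\frac t{\ell^2}\Big).$$

The product converges locally uniformly and each factor has nonnegative coefficients. Hence the Taylor coefficients of $g$ are nonnegative. By the Schur product theorem, applying $g$ entrywise to $M$ gives a positive semi-definite matrix. Its diagonal entries are $g(1)=1$. ◀

▶ **Lemma 6.** *Each of $h_i$ and $h'_j$ is uniform on $[4]$, and for every $a\in[4]$,*

$$\Pr[h_i=h'_j=a]=\frac{1+\langle\mathbf u_i,\mathbf v_j\rangle}{16}.$$

**Proof.** Let $\rho=\langle\mathbf u_i,\mathbf v_j\rangle$. Then $\langle\tilde{\mathbf u}_i,\tilde{\mathbf v}_j\rangle=g(-\rho)$, so the angle between these vectors is $\frac\pi2\sqrt{1+\rho}\in[0,\pi]$. A random hyperplane separates them with probability $\frac12\sqrt{1+\rho}$. We have $h_i=h'_j$ exactly when both hyperplanes separate them, which happens with probability $(1+\rho)/4$. Negating $\boldsymbol\xi_1$ or $\boldsymbol\xi_2$ preserves their distribution, and these operations permute the four labels transitively. Both claims follow. ◀

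**Proof of Theorem 1 (upper bound and algorithm).** Put $\gamma=1+\frac{k-2}{k\theta}$ and $\kappa=(1-1/k)/\gamma$. The condition $\theta\le\frac{k-2}{3k-4}$ is equivalent to $4\kappa\le1$. Solve the relaxation. With probability $4\kappa$ return the labels of Algorithm 1, and otherwise return the two sides of the graph as two clusters. By Lemma 6, with $\rho=\langle\mathbf u_i,\mathbf v_j\rangle$,

$$\Pr[x_i=y_j]-\theta=\kappa(1+\rho)-\theta=\frac1\gamma\Big(\frac1k+\frac{k-1}k\rho-\theta\Big),$$

where we used $\gamma\theta=\theta+1-2/k$. Multiplying by $A_{i,j}$ and summing, the expected value of the output is exactly $1/\gamma$ times the value of the relaxation. Hence $\gamma_k(\theta)\le\gamma$, and Lemma 4 gives the approximation ratio.

For $\theta=1/k$ the condition on $\theta$ becomes $(k-1)(k-4)\ge0$, and $\gamma=k-1$. ◀

## 4 An Optimal Algorithm for Arbitrary Constraints

In this section $k\ge432$. Given a feasible solution of (2), we sample an assignment satisfying

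$$\Pr[x_i=a,\ y_j=b]=\frac{1+8\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle}{k^2+8}\qquad\forall i,j,a,b.\tag{3}$$

### 4.1 Transforming the Vectors

Every vector of the solution lies on the sphere $\mathcal S=\{\mathbf u:\|\mathbf u\|^2=\langle\mathbf u,\mathbf e\rangle\}$. The following lemma writes the numerator of (3) in a form to which Lemma 6 applies.

▶ **Lemma 7.** *There are maps $\mathbf z,\mathbf z'$ from $\mathcal S$ to a Hilbert space such that for all $\mathbf u,\mathbf v\in\mathcal S$, with $\mu=\|\mathbf u\|^2$ and $\nu=\|\mathbf v\|^2$,*

$$1+8\langle\mathbf u,\mathbf v\rangle=(1+8\mu\nu)\big(1+\langle\mathbf z(\mathbf u),\mathbf z'(\mathbf v)\rangle\big),\qquad\|\mathbf z(\mathbf u)\|^2=\|\mathbf z'(\mathbf u)\|^2\le\min\{1,24\mu\}.$$

**Proof.** We have $\mu\in[0,1]$. The vector $\mathbf u^\perp=\mathbf u-\mu\mathbf e$ is orthogonal to $\mathbf e$ and has squared length $\mu(1-\mu)$. Let $t_\mu=\frac{1-4\mu}{\sqrt2\,(1+2\mu)}$, so that $|t_\mu|\le1/\sqrt2$, and define

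$$\mathbf z(\mathbf u)=\frac{\sqrt{12}}{1+2\mu}\,\mathbf u^\perp\otimes\big(t_\mu^{\,d}\big)_{d\ge0},\qquad\mathbf z'(\mathbf u)=\frac{\sqrt{12}}{1+2\mu}\,\mathbf u^\perp\otimes\big((-t_\mu)^d\big)_{d\ge0}.$$

Summing a geometric series,

$$\langle\mathbf z(\mathbf u),\mathbf z'(\mathbf v)\rangle=\frac{12\langle\mathbf u^\perp,\mathbf v^\perp\rangle}{(1+2\mu)(1+2\nu)+\frac12(1-4\mu)(1-4\nu)}=\frac{8\langle\mathbf u^\perp,\mathbf v^\perp\rangle}{1+8\mu\nu}.$$

Since $\langle\mathbf u,\mathbf v\rangle=\mu\nu+\langle\mathbf u^\perp,\mathbf v^\perp\rangle$, the identity follows. In the same way,

$$\|\mathbf z(\mathbf u)\|^2=\|\mathbf z'(\mathbf u)\|^2=\frac{12\mu(1-\mu)}{(1+2\mu)^2-\frac12(1-4\mu)^2}=\frac{24\mu(1-\mu)}{1+16\mu-8\mu^2}.$$

The last denominator is at least $1$, and it exceeds the numerator by $(1-4\mu)^2$. This proves both bounds. ◀

All inner products among the transformed vectors have such closed forms, so finite-dimensional copies of them can be computed in polynomial time.

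### 4.2 From Random Weights to an Assignment

Let $\mu_{i,a}=\|\mathbf u_{i,a}\|^2$ and $r_{i,a}=\|\mathbf z(\mathbf u_{i,a})\|$. The constraints of (2) give $\sum_a\mu_{i,a}=1$, so Lemma 7 and Cauchy–Schwarz give $\sum_ar_{i,a}\le\sqrt{24k}$. Define

$$D_i=\sum_a(1-\mu_{i,a})(1-r_{i,a}),\qquad\lambda_{i,a}=\frac{(1-\mu_{i,a})(1-r_{i,a})}{D_i}.$$

Here $D_i\ge k-1-\sqrt{24k}>0$, so $(\lambda_{i,a})_a$ is a probability vector. Primed symbols denote the same quantities on the other side of the graph, defined from $\mathbf v_{j,b}$ and $\mathbf z'$.

**Algorithm 2** Rounding for Max-$k$-Adv.

> **Input:** a feasible solution of (2). **Output:** an assignment $\mathbf x,\mathbf y$.
>
> 1. Normalize all nonzero vectors $\mathbf z(\mathbf u_{i,a})$ and $\mathbf z'(\mathbf v_{j,b})$, and run Algorithm 1 once on these two families to obtain labels $h_{i,a}$ and $h'_{j,b}$.
> 2. Set $\chi_{i,a}\leftarrow r_{i,a}\,(4\cdot\mathbf 1[h_{i,a}=0]-1)$, with $\chi_{i,a}=0$ if $r_{i,a}=0$.
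> 3. Independently, set $s\leftarrow-1$ with probability $\frac{8(k-1)^2}{9(k^2+8)}$ and $s\leftarrow8$ with probability $\frac{(k+8)^2}{9(k^2+8)}$.
> 4. Set $\Phi_{i,a}\leftarrow(1+s\mu_{i,a})(1+\chi_{i,a})$ and $\Delta_i\leftarrow k+s-\sum_a\Phi_{i,a}$.
> 5. Set $p_{i,a}\leftarrow\Phi_{i,a}+\lambda_{i,a}\Delta_i$. Define $\chi',\Phi',\Delta',p'$ likewise, with the same $s$.
> 6. Independently for each variable, set $x_i=a$ with probability $p_{i,a}/(k+s)$ and $y_j=b$ with probability $p'_{j,b}/(k+s)$.

We first check that the last step is well defined. This is where the domain has to be large.

▶ **Lemma 8.** *For every outcome of Steps 1–5, $p_{i,a}\ge0$ and $\sum_ap_{i,a}=k+s$. The same holds for $p'$.*

**Proof.** The sum is immediate from the definitions. We drop the index $i$. We have $-r_a\le\chi_a\le3r_a$, $r_a\le1$, and $0\le1-\mu_a\le1+s\mu_a\le1+8\mu_a$. Hence $\Phi_a\ge(1-\mu_a)(1-r_a)=\lambda_aD$, and so $p_a\ge\lambda_a(D+\Delta)$.

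Since $\sum_a(1+s\mu_a)=k+s$,

$$\Delta=-\sum_a(1+s\mu_a)\chi_a\ge-3\sum_a(1+8\mu_a)r_a.$$

Together with $D=k-1-\sum_a(1-\mu_a)r_a$, this gives

$$D+\Delta\ge k-1-\sum_a(4+23\mu_a)r_a\ge k-24-4\sqrt{24k}.$$

The right-hand side is positive for $k\ge432$, because $(k-24)^2-384k=k(k-432)+576$. ◀

For the analysis it is convenient to change the distribution of $s$. Let $\mathbb E_0$ denote expectation when $s=-1$ with probability $8/9$ and $s=8$ with probability $1/9$, independently of Step 1. Then $\mathbb E_0[s]=0$ and $\mathbb E_0[s^2]=8$. The distribution used in Step 3 has density $(k+s)^2/(k^2+8)$ with respect to this one.

The next lemma shows that the correction in Step 5 leaves the correlations unchanged.

▶ **Lemma 9.** *For all $i,j,a,b$ we have $\mathbb E_0[p_{i,a}\,p'_{j,b}]=1+8\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle$.*

**Proof.** By Lemma 6, $\chi_{i,a}$ and $\chi'_{j,b}$ have mean zero and $\mathbb E_0[\chi_{i,a}\chi'_{j,b}]=\langle\mathbf z(\mathbf u_{i,a}),\mathbf z'(\mathbf v_{j,b})\rangle$. They are independent of $s$, and $\mathbb E_0[(1+s\mu)(1+s\nu)]=1+8\mu\nu$. Thus Lemma 7 gives

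$$\mathbb E_0[\Phi_{i,a}\Phi'_{j,b}]=1+8\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle.\tag{4}$$

Similarly, $\mathbb E_0[(k+s)\Phi_{i,a}]=k+8\langle\mathbf e,\mathbf u_{i,a}\rangle$ and $\mathbb E_0[(k+s)\Phi'_{j,b}]=k+8\langle\mathbf e,\mathbf v_{j,b}\rangle$. Using $\sum_a\mathbf u_{i,a}=\mathbf e$, we obtain

$$\begin{aligned}\mathbb E_0[\Delta_i\Phi'_{j,b}]&=k+8\langle\mathbf e,\mathbf v_{j,b}\rangle-\sum_a\big(1+8\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle\big)=0,\\ \mathbb E_0[\Delta_i(k+s)]&=k^2+8-\sum_a\big(k+8\langle\mathbf e,\mathbf u_{i,a}\rangle\big)=0.\end{aligned}$$

These two equations imply $\mathbb E_0[\Delta_i\Delta'_j]=0$, and by symmetry $\mathbb E_0[\Phi_{i,a}\Delta'_j]=0$. The coefficients $\lambda_{i,a}$ and $\lambda'_{j,b}$ are deterministic, so only the term (4) survives in the expansion of $\mathbb E_0[p_{i,a}p'_{j,b}]$. ◀

**Proof of Theorem 2 (upper bound and algorithm).** The output of Algorithm 2 satisfies

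$$\Pr[x_i=a,\ y_j=b]=\mathbb E_0\Big[\frac{(k+s)^2}{k^2+8}\cdot\frac{p_{i,a}}{k+s}\cdot\frac{p'_{j,b}}{k+s}\Big],$$

which is (3) by Lemma 9. Each payoff sums to zero over $(a,b)$, so the expected value of the output is exactly $8/(k^2+8)$ times the value of the given solution. Hence $\Gamma_k\le1+k^2/8$, and Lemma 4 gives the approximation ratio. ◀

## 5 Matching Integrality Gaps and Hardness

In this section one construction provides all the remaining bounds in Theorems 1 and 2.

### 5.1 Tools

A *unique game* with label set $[R]$ is a distribution over triples $(v,w,\pi)$, where $v\in V$, $w\in W$, the sets $V,W$ are finite and disjoint, and $\pi$ is a permutation of $[R]$. Its *value* is the maximum of $\Pr[L(w)=\pi(L(v))]$ over labelings $L:V\cup W\to[R]$.

A *vector solution* gives each vertex $w\in V\cup W$ pairwise orthogonal vectors $(\mathbf b_{w,\ell})_{\ell\in[R]}$ that sum to a common unit vector $\mathbf e$, such that all inner products are nonnegative. Its value is $\mathbb E\sum_\ell\langle\mathbf b_{v,\ell},\mathbf b_{w,\pi(\ell)}\rangle$. Labelings correspond to vector solutions in which every vector is $\mathbf 0$ or $\mathbf e$.

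▶ **Theorem 10.** *Let $0<\delta<1/2$.*

1. *([23]) For some constant $R$, it is NP-hard to distinguish unique games of value at least $1-\delta$ from those of value at most $\delta$.*
2. *([17], in the form given in [4]) There is a unique game of value at most $\delta$ with a vector solution of value at least $1-\delta$. In this solution the matrices $\sqrt R\,\mathbf b_{w,\ell}$, $\ell\in[R]$, are the projections onto the vectors of an orthonormal basis of $\mathbb R^R$, and the inner product is the trace inner product.*

Give $[q]^R$ the uniform measure. Fix an orthonormal basis of the functions on $[q]$ that contains the constant $1$. Every $f:[q]^R\to\mathbb R$ is a multilinear polynomial in the nonconstant basis functions of its coordinates, with at most one factor from each coordinate in a monomial. For any real $\rho$, the operator $T_\rho$ multiplies the part of degree $d$ by $\rho^d$.

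The influence $\mathrm{Inf}^{\le d}_\ell(f)$ is the sum of the squared coefficients of the monomials of degree at most $d$ that involve coordinate $\ell$. It is convex in $f$. If $f$ takes values in $[0,1]$, each influence is at most $1$ and their sum is at most $d$. We need the following consequence of the invariance principle.

▶ **Theorem 11** ([20, Theorem 3.20 of the arXiv version]). *For all $q\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$ there are $d$ and $\tau>0$ such that the following holds for all $R$. Suppose that $f:[q]^R\to[0,1]$ has $\mathrm{Inf}^{\le d}_\ell(f)\le\tau$ for every $\ell$. If $F$ is the polynomial of $T_\rho f$ and $\mathcal G$ is a vector of independent standard Gaussians, then $\mathbb E[\min\{F(\mathcal G),0\}^2]\le\varepsilon^2$.*

### 5.2 A Test with Correlation Close to $-1$

Fix $q\ge2$ and a small rational $\varepsilon>0$, and put $r=1-\varepsilon$. Given a unique game and a function $f$ on $W\times[q]^R$, define

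$$f_v(\omega)=\mathbb E_{(w,\pi)\mid v}\,f(w,\omega\circ\pi^{-1}).$$

Let $B$ be the matrix, with rows and columns indexed by $W\times[q]^R$, of the bilinear form

$$B(f,f')=\sum_{i,j}B_{i,j}f(i)f'(j)\triangleq\mathbb E_v\,\langle f_v,T_{-r}f'_v\rangle.\tag{5}$$

Its entries sum to $B(1,1)=1$. For constant $q$ and $R$ it can be computed in polynomial time.

▶ **Lemma 12.** *There is $\delta=\delta(q,\varepsilon)\in(0,\varepsilon]$ such that if the game has value at most $\delta$, then $B(f,f')\ge-3\varepsilon$ for all $f,f'$ with values in $[0,1]$.*

**Proof.** Take $d,\tau$ from Theorem 11 with $\rho=\sqrt r$. Call $v$ *good* if all the influences $\mathrm{Inf}_\ell^{\le d}$ of $f_v$ and $f'_v$ are at most $\tau$. For a good $v$, let $F,F'$ be the polynomials of $T_\rho f_v$ and $T_\rho f'_v$. The monomials remain orthonormal on Gaussian inputs, and negating the input multiplies a monomial of degree $c$ by $(-1)^c$. Hence

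$$\langle f_v,T_{-r}f'_v\rangle=\mathbb E\big[F(\mathcal G)\,F'(-\mathcal G)\big].$$

Both factors have $L^2$ norm at most $1$, and their negative parts have $L^2$ norm at most $\varepsilon$. By Cauchy–Schwarz the expectation is at least $-2\varepsilon$. For any other $v$ the inner product is at least $-1$. It therefore suffices to show that $v$ is good with probability at least $1-\varepsilon$.

This is the decoding argument of [15]. Suppose otherwise. Then for one of the two functions, say $f$, with probability at least $\varepsilon/2$ over $v$ there is a label $L(v)$ with $\mathrm{Inf}^{\le d}_{L(v)}(f_v)>\tau$. For such $v$, convexity gives

$$\mathbb E_{(w,\pi)\mid v}\ \mathrm{Inf}^{\le d}_{\pi(L(v))}\big(f(w,\cdot)\big)>\tau,$$

so the influence inside the expectation is at least $\tau/2$ with probability at least $\tau/2$. Each $w$ has at most $2d/\tau$ labels of influence at least $\tau/2$. Let $L(w)$ be a random one of them, and complete $L$ arbitrarily. The expected value of $L$ is at least $\varepsilon\tau^2/(8d)$, a contradiction if $\delta$ is smaller than this number. ◀

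Given a vector solution of the game, an index $i=(w,\omega)$ and $a\in[q]$, define

$$\mathbf u_{i,a}=\sum_{\ell:\ \omega_\ell=a}\mathbf b_{w,\ell}.\tag{6}$$

For each $i$ these $q$ vectors are orthogonal and sum to $\mathbf e$, and all inner products among the vectors (6) are nonnegative. If the solution is a labeling $L$, they encode the assignment $i\mapsto\omega_{L(w)}$.

▶ **Lemma 13.** *If the vector solution has value at least $1-\varepsilon$, then for every $a\in[q]$,*

$$\sum_{i,j}B_{i,j}\langle\mathbf u_{i,a},\mathbf u_{j,a}\rangle\le-\frac{q-2}{q^2}+\varepsilon.$$

**Proof.** Apply (5) coordinatewise to the vector-valued function $f(i)=\mathbf u_{i,a}$. With $\bar{\mathbf b}_{v,\ell}=\mathbb E_{(w,\pi)\mid v}\,\mathbf b_{w,\pi(\ell)}$, we have

$$f_v(\omega)=\frac{\mathbf e}q+\sum_\ell\Big(\mathbf 1[\omega_\ell=a]-\frac1q\Big)\bar{\mathbf b}_{v,\ell}.$$

This function has degree at most one, so the sum in the statement equals

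$$\frac1{q^2}-r\beta\,\frac{q-1}{q^2},\qquad\text{where }\beta=\mathbb E_v\sum_\ell\|\bar{\mathbf b}_{v,\ell}\|^2.$$

Since $\sum_\ell\|\mathbf b_{v,\ell}\|^2=1$, Cauchy–Schwarz gives $\sqrt\beta\ge\mathbb E_v\sum_\ell\langle\mathbf b_{v,\ell},\bar{\mathbf b}_{v,\ell}\rangle\ge1-\varepsilon$. Thus $r\beta\ge1-3\varepsilon$, and the lemma follows because $(q-1)/q^2\le1/4$. ◀

### 5.3 Completing the Proofs

Each proof below bounds the optimum from above when the game has value at most $\delta(q,\varepsilon)$. It also turns a vector solution of value at least $1-\delta$ into a good solution of the relaxation, and turns labelings into assignments. The integrality gap then follows from Theorem 10(2), and hardness with the same ratio follows from Theorem 10(1).

**Proof of Theorem 2 (lower bound and hardness).** Take $q=4$ and

$$A_{i,j}(a,b)=-B_{i,j}\big(\mathbf 1[a=b=0]-1/k^2\big).$$

If the game has value at most $\delta$, then Lemma 12, applied to the indicators of $\{i:x_i=0\}$ and $\{j:y_j=0\}$, shows that every assignment has value at most $1/k^2+3\varepsilon$.

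Given a vector solution, use on both sides the vector $\mathbf u_{i,0}$ of (6) for the value $0$, the vector $\mathbf e-\mathbf u_{i,0}$ for the value $1$, and $\mathbf 0$ for the other values. This is feasible for (2), and by Lemma 13 its value is at least $1/k^2+1/8-\varepsilon$. The ratio tends to $1+k^2/8$ as $\varepsilon\to0$. ◀

**Proof of Theorem 1 (lower bound and hardness).** Take $A=-B$ and write $X_{i,j}=\sum_a\langle\mathbf u_{i,a},\mathbf u_{j,a}\rangle$. Then $X_{i,j}\ge0$ and $X_{i,i}=1$. By Lemma 13,

$$\sum_{i,j}A_{i,j}(X_{i,j}-\theta)\ge\theta+\frac{q-2}q-q\varepsilon.\tag{7}$$

For finite $k$ take $q=k$, and use $\mathbf u_i=\mathbf v_i=\sum_a\mathbf u_{i,a}\otimes\boldsymbol\sigma_a$. The inner products of these vectors are $(kX_{i,j}-1)/(k-1)$. Hence the family lies in $\mathcal P_k$, and its value is the left-hand side of (7). If the game has value at most $\delta$, then Lemma 12, applied to each cluster, gives $\mathrm{Corr}_\theta\le\theta+3k\varepsilon$. The ratio tends to $1+\frac{k-2}{k\theta}$ as $\varepsilon\to0$.

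For $k=\infty$ take $q$ large and $\varepsilon=1/q^2$, and use $\mathbf u_i=\mathbf v_i=\bigoplus_a\mathbf u_{i,a}$. The inner products are $X_{i,j}$, so by (7) the value is at least $\theta+1-3/q$. Now suppose that the game has value at most $\delta$, fix any clustering, and let $S=\sum_{i,j}B_{i,j}\mathbf 1[x_i=y_j]$. Merge the clusters by sending each to an independent uniform element of $[q]$. Applying Lemma 12 to the $q$ merged clusters and taking expectations gives $(1-1/q)S+1/q\ge-3/q$. Thus $\mathrm{Corr}_\theta=\theta-S\le\theta+4/(q-1)$. The ratio tends to $1+1/\theta$ as $q\to\infty$. ◀

**Proof of Corollary 3.** By Naimark's dilation, a quantum behavior arises from a unit vector $\psi$ and projective measurements $(P_{i,a})_a$ and $(P'_{j,b})_b$. Take $\mathbf e=\psi$, $\mathbf u_{i,a}=(P_{i,a}\otimes I)\psi$ and $\mathbf v_{j,b}=(I\otimes P'_{j,b})\psi$, with the real part of the inner product. Then $\langle\mathbf u_{i,a},\mathbf v_{j,b}\rangle=Q(a,b\mid i,j)$. These vectors satisfy the first two constraints of (2), which are the only ones used in Section 4. Hence (3) is a local model for $\eta=8/(k^2+8)$. Mixing it with uniform answers covers every smaller $\eta$.

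Conversely, in the setting of Theorem 10(2) the vectors (6) are real orthogonal projections divided by $\sqrt R$. Their inner products are the probabilities obtained by measuring these projections on a maximally entangled state. The gap instance for Theorem 2 is therefore a linear functional that is at most $1/k^2+3\varepsilon$ on local behaviors, zero on uniform noise, and at least $1/k^2+1/8-\varepsilon$ on some quantum behavior. Letting $\varepsilon\to0$ rules out every $\eta>8/(k^2+8)$. ◀

## A Three Clusters Are Not Enough

We show that the formula $\gamma_k=k-1$ fails at $k=3$. The proof adapts the operator used by Davie [6] and Reeds [26] to bound $K_G$.

▶ **Theorem 14.** *$\gamma_3>2.01$.*

**Proof.** Take $q=3$ and the game of Theorem 10(2), with $\delta\to0$. In (5) replace $T_{-r}$ by $\Pi-\frac16I$, where $\Pi$ projects onto degree one, and let $A=B$. The entries of $A$ sum to $-1/6$. The computation in Lemma 13, with the vectors of Section 5.3, shows that for $\theta=1/3$ the left-hand side of (1) is at least

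$$3\Big(-\frac16\cdot\frac19+\frac56\cdot\frac29(1-\delta)^2\Big)+\frac1{18}=\frac59(1-\delta)^2.$$

Fix a clustering. For each $v$, averaging the cluster indicators of the two sides gives maps $f,f'$ from $[3]^R$ to probability vectors on $[3]$. Put $N=\frac12\|\Pi(f+f')\|_2$ and $p=1-\langle f,f'\rangle\in[0,1]$. The value of the clustering is the average over $v$ of

$$\langle\Pi f,\Pi f'\rangle-\frac16\langle f,f'\rangle+\frac1{18}\le N^2+\frac p6-\frac19.$$

By the decoding argument in Lemma 12, outside a set of $v$ of probability $o(1)$, all degree-one influences of all components of $f,f'$ are $o(1)$. For such $v$ we prove

$$N^2+p/6\le0.3871+o(1).\tag{8}$$

This suffices, as $\frac59/(0.3871-\frac19)>2.01$.

We may assume $N^2\ge1/5$, since otherwise (8) is immediate. The random vector $Y=\Pi(f+f')/(2N)\in\mathbb R^3$ has coordinate sum zero and $\mathbb E\|Y\|^2=1$. It is a sum of independent centered vectors of length $o(1)$. Let $Y_{(1)}\ge Y_{(2)}\ge Y_{(3)}$ be its ordered coordinates. Given $\omega$, draw $a\sim f(\omega)$ and $b\sim f'(\omega)$ independently. For $\lambda\in[0,0.4]$,

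$$2N+\lambda p=\mathbb E\big[Y_a+Y_b+\lambda\mathbf 1[a\ne b]\big]\le\mathbb E\big[2Y_{(1)}+(\lambda-Y_{(1)}+Y_{(2)})_+\big].$$

The last integrand is Lipschitz in $Y$. By the central limit theorem we may replace $Y$ by a centered Gaussian of the same covariance, at a cost of $o(1)$. Averaging over $\pm Y$ then bounds the expectation by

$$\mathbb E\Big[Y_{(1)}-Y_{(3)}+\frac12\sum_{a<b}(\lambda-|Y_a-Y_b|)_+\Big]=\frac12\sum_{a<b}\mathbb E\max\{|Y_a-Y_b|,\lambda\}.$$

Let $Z$ be a standard Gaussian, $m_0=\sqrt{2/\pi}$ and $c=\lambda^2/2$. We claim that for all $t\ge0$,

$$\mathbb E\max\{t|Z|,\lambda\}\le\frac{m_0}2\big(1+3c+(1-c)t^2\big).\tag{9}$$

For $t>0$ the density of $t|Z|$ is at most $m_0/t$, so the left-hand side is at most $m_0(t+c/t)$. The right-hand side of (9) minus this bound equals $m_0(t-1)^2((1-c)t-2c)/(2t)$, which settles the case $t>2c/(1-c)$. In the remaining case $t\le0.44\lambda$, and the left-hand side is at most

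$$\sqrt{t^2+\lambda^2}\le1.1\lambda\le0.39+0.59\lambda^2\le\frac{m_0}2(1+3c).$$

This proves (9).

The variances of the three differences $Y_a-Y_b$ sum to $3$. With $C=3/\sqrt{2\pi}$, inequality (9) therefore gives

$$2N+\lambda p\le C(1+\lambda^2/2)+o(1).$$

If $p\le0.4C$, take $\lambda=p/C$. Up to $o(1)$,

$$N^2+\frac p6\le\frac14\Big(C-\frac{p^2}{2C}\Big)^2+\frac p6\le\frac9{8\pi}-0.24p^2+\frac p6<0.3871.$$

If $p\ge0.4C$, take $\lambda=0.4$, which gives the bound $(0.54C-0.2p)^2+p/6$. This is convex in $p$. It agrees with the first bound of the previous case at $p=0.4C$, and it is below $0.37$ at $p=1$. Hence (8) holds in both cases. ◀
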